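# Long steps for a class of split feasibility and fixed point problems: a logarithmic critical dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Tang and Chang proved strong convergence of a viscosity forward–backward algorithm for a split feasibility problem with an additional fixed point constraint. Its two step sizes combine into a normalized step $t_n$, which their theorem keeps below 2. We study longer steps. For bounded, independent, identically distributed steps, we prove mean square convergence from each fixed starting point when a $2\times2$ moment matrix is positive definite. We give a divergent example when this matrix has a negative eigenvalue.

Convergence from all starting points at once depends on the dimension. Suppose that the two step sizes have a fixed ratio, that $t_n=\tau>2$ with probability $q<(\tau-1)^{-2}$, and that $t_n=1$ otherwise. In dimension less than $\log(1/q)/\log(\tau-1)$, the iterates for each consistent problem converge in probability, uniformly over bounded sets of starting points. In dimension at most $C_\tau\log(2/q)$, we construct a single problem on which every step sequence, random or not, with $t_n\ge\tau$ on a set of upper density at least $q$ has an unbounded orbit. For fixed $\tau$, the critical dimension therefore has order $\log(1/q)$. Evenly spaced long steps can fail in dimension four, however rare they are.

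**MSC:** 47H05; 47H09; 47J25; 37H30

**Keywords:** Split feasibility; Viscosity approximation; Forward–backward splitting; Random step sizes; Lower bounds

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] asks for a point of one convex set whose image under a linear operator lies in another. Suwannaprapa, Petrot and Suantai [2] replaced the two sets by the zeros of a sum of monotone operators and the fixed points of a nonexpansive mapping. Zhu, Tang and Chang [3] added a second fixed point constraint and sought $x\in H_1$ such that

$$0\in Ax+Bx,\qquad Lx\in F(T),\qquad x\in F(S). \tag{1.1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A$ is $\beta$-inverse strongly monotone and $B$ is maximal monotone on $H_1$. The operator $L:H_1\to H_2$ is bounded, linear and nonzero, and $S:H_1\to H_1$ and $T:H_2\to H_2$ are nonexpansive. Their algorithm, of the viscosity type of [4, 5], is

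$$\begin{cases}u_n=J^B_{\lambda_n}\bigl(x_n-\lambda_nAx_n-\gamma_nL^*(I-T)Lx_n\bigr),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Su_n,\end{cases} \tag{1.2}$$

where $f$ is a contraction with constant $\alpha<1$ and

$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \sum|\alpha_{n+1}-\alpha_n|<\infty. \tag{1.3}$$

We normalize the steps by

$$s_n=\lambda_n/\beta,\qquad r_n=2\|L\|^2\gamma_n,\qquad t_n=s_n+r_n .$$

Theorem 3.2 of [3] gives strong convergence when $\{s_n\}$ and $\{r_n\}$ have bounded variation and stay in compact subsets of $(0,\frac12)$ and $(0,1)$, respectively. The forward step is nonexpansive as long as $t_n\le2$, and we call a step *long* if $t_n>2$. The later results on related schemes that we know of, such as [6, 7], stay within the classical range of steps. In particular, the sharp thresholds of Sulaver [7] concern parameters tending to zero.

Long steps have been successful elsewhere. Gradient descent admits periodic and recursive patterns of long steps [8, 9], and random long steps have been analyzed for quadratic and separable functions [10, 11]. Closest to our setting, Combettes and Madariaga [12] allow random relaxation parameters $t$ exceeding 2 in Fejér-type iterations, under a sign condition on $\mathbb E\,t(2-t)$.

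The purpose of this paper is to determine how often (1.2) can take a long step, given that an arbitrary nonexpansive mapping $S$ acts between consecutive steps. For bounded i.i.d. steps and a fixed starting point, the answer is a two-parameter form of the condition in [12], valid in every Hilbert space (Theorem 3.2). However, in [3] one step sequence serves all starting points, and for this property the answer depends on the dimension.

- A moment condition of order $p\ge2$ gives convergence in probability, uniformly on bounded sets of starting points, when $\dim H_1<p$ (Theorem 3.3).
- For $\tau>2$ and $0<q\le1$, one problem of dimension at most $C_\tau\log(2/q)$ has an unbounded orbit for every step sequence with $t_n\ge\tau$ on a set of upper density at least $q$ (Theorem 3.4). This is our main result.

For fixed $\tau$, these bounds match up to a constant factor in the dimension (Corollary 3.5). Rarity of the long steps alone does not explain the positive result, since one long step per period can already fail in $\mathbb R^4$ (Proposition 3.7).

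Several tools are borrowed. The almost sure part of Theorem 3.2 uses the identity behind Lieder's estimate for Halpern's iteration [13]. The use of moments of order greater than the dimension comes from the theory of stochastic flows [14]. The link between expansion and states that depend on future noise is known for random dynamical systems [15], and storing an itinerary in the digits of a point is standard in symbolic dynamics. Our task is to realize such storage with a projection and a nonexpansive mapping, in logarithmic dimension and with unbounded gaps between long steps.

## 2 Preliminaries

Throughout, the data are as in Section 1, condition (1.3) holds, and the solution set $\Gamma$ of (1.1) is nonempty. We write $z$ for the unique point with $z=P_\Gamma f(z)$, and $x_n(x)$ for the $n$th iterate started at $x$. The *anchored case* is the case in which $f$ is constant and $\alpha_n=1/(n+2)$.

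A mapping $Q$ is firmly nonexpansive if $\langle Qx-Qy,x-y\rangle\ge\|Qx-Qy\|^2$, or equivalently if $I-2Q$ is nonexpansive. Let $U_{s,r}$ be the mapping $x_n\mapsto u_n$ in (1.2) with normalized steps $s,r>0$. It is jointly continuous in $(s,r,x)$.

**Lemma 2.1** ([2]; see also [3, Section 2]) *The mappings $\beta A$, $L^*(I-T)L/(2\|L\|^2)$ and $J^B_\lambda$ are firmly nonexpansive. For all $s,r>0$, we have $F(U_{s,r})=(A+B)^{-1}0\cap L^{-1}F(T)$.*

**Lemma 2.2** ([5]) (i) *If $G:H_1\to H_1$ is nonexpansive and $F(G)=\Gamma$, then every sequence satisfying $y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)Gy_n$ converges strongly to $z$.*

(ii) *If $b_n\ge0$, $0<c\le1$ and $b_{n+1}\le(1-c\alpha_n)b_n+o(\alpha_n)$, then $b_n\to0$.*

**Lemma 2.3** ([16]) *A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$. Consequently, the same holds for firmly nonexpansive mappings.*

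**Lemma 2.4** ([17, Theorem 331]) *If $b_k\ge0$, then $\sum_{n\ge1}(\sum_{k\ge n}b_k)^2\le4\sum_{k\ge1}k^2b_k^2$.*

**Lemma 2.5** *Let $p>1$ and $0\le h\in L^p_{\rm loc}(\mathbb R^d)$. For an open ball $D$, put $I_Dh(x)=\int_Dh(y)\|x-y\|^{1-d}\,dy$.*

(i) *If $\phi:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $\|\partial_i\phi\|\le h$ almost everywhere for each $i$, then*
$$\|\phi(x)-\phi(x')\|\le C_d\bigl(I_Dh(x)+I_Dh(x')\bigr)\qquad(x,x'\in D).$$

(ii) *If $p>d$, then $I_Dh$ is bounded on $D$. If $p\le d$, the set of points $x$ at which $I_Dh(x)=\infty$ for some $D$ has Hausdorff dimension at most $d-p$.*

*Proof* Part (i) follows from [18, Lemma 7.16]. For Lipschitz functions that estimate holds at every point, since both of its sides are continuous. The case $p>d$ of (ii) is Hölder's inequality.

Let $p\le d$ and $d-p<\sigma<d$. By [19, Section 2.4.3], for $\mathcal H^\sigma$-almost every $x$ we have $\int_{\|y-x\|<\delta}h^p=O(\delta^\sigma)$ as $\delta\to0$. At such a point, Hölder's inequality gives $\delta^{1-d}\int_{\|y-x\|<\delta}h=O(\delta^{1-(d-\sigma)/p})$. Summing over $\delta=2^{-k}$ gives $I_Dh(x)<\infty$. □

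Most of our examples have the following form. Let $Q$ be firmly nonexpansive and $S$ nonexpansive, with $Q0=S0=0$. Take $H_2=H_1$, $L=I$, $B=0$, $f=0$, $\beta=1$, $A=Q$ and $T=I-2Q$. Then $0\in\Gamma$, and (1.2) becomes

$$x_{n+1}=(1-\alpha_n)S(x_n-t_nQx_n). \tag{2.1}$$

## 3 Main results

By *random steps* we mean independent pairs $(s_n,r_n)$ whose common law $\mu$ is carried by a bounded subset of $(0,\infty)^2$. The problem is fixed before the steps are drawn. Let $(s,r)$ have law $\mu$, and put $t=s+r$, $U=U_{s,r}$ and

$$\Sigma=\mathbb E\begin{pmatrix}s(2-s)&-sr\\-sr&r(2-r)\end{pmatrix},\qquad Gx=\mathbb E\,SUx,\qquad \rho(x)=\bigl(\mathbb E\|x-Ux\|^2\bigr)^{1/2}.$$

For constant steps, $\Sigma$ is positive definite exactly when $t<2$.

**Lemma 3.1** *If $\Sigma$ is positive definite, there are $c,C>0$ such that, for all $x,y\in H_1$,*

$$\|Gx-Gy\|^2\le\mathbb E\|SUx-SUy\|^2\le\|x-y\|^2-c\bigl(\rho(x)-\rho(y)\bigr)^2, \tag{3.1}$$

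$$\mathbb E\|SUx-Gy\|^2\le\|x-y\|^2+C\rho(y)^2. \tag{3.2}$$

*Moreover, $F(G)=\Gamma$.*

*Proof* Put $v=x-y$. Let $a$ and $b$ be the differences between the values at $x$ and $y$ of $\beta A$ and of $L^*(I-T)L/(2\|L\|^2)$, respectively. Then

$$\langle a,v\rangle\ge\|a\|^2,\qquad \langle b,v\rangle\ge\|b\|^2. \tag{3.3}$$

With $h=sa+rb$, we obtain

$$\mathbb E\|v-h\|^2\le\|v\|^2-\bigl(\Sigma_{11}\|a\|^2+2\Sigma_{12}\langle a,b\rangle+\Sigma_{22}\|b\|^2\bigr)\le\|v\|^2-2c\,\mathbb E\|h\|^2$$

for some $c\in(0,\frac12]$ depending only on $\mu$. Since the resolvent is firmly nonexpansive,
$$\|Ux-Uy\|^2\le\|v-h\|^2-\|k\|^2,\qquad\text{where } k=v-h-(Ux-Uy).$$
Hence $\mathbb E\|Ux-Uy\|^2\le\|v\|^2-c\,\mathbb E\|h+k\|^2$. As $h+k=(x-Ux)-(y-Uy)$, the triangle inequality in $L^2(\mu;H_1)$ and Jensen's inequality give (3.1).

The vectors $\xi=SUx-Gx$ and $\eta=SUy-Gy$ have mean zero. Also $\mathbb E\|\xi\|^2\le\mathbb E\|SUx-Sx\|^2\le\rho(x)^2$, and likewise $\mathbb E\|\eta\|^2\le\rho(y)^2$. Therefore

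$$\mathbb E\|SUx-Gy\|^2-\mathbb E\|SUx-SUy\|^2=\mathbb E\|\xi\|^2-\mathbb E\|\xi-\eta\|^2\le2\rho(x)\rho(y).$$

The right-hand side is at most $c(\rho(x)-\rho(y))^2+(2+1/c)\rho(y)^2$, which proves (3.2).

Lemma 2.1 gives $\Gamma\subset F(G)$ and $\rho(z)=0$. If $Gx=x$, then (3.1) with $y=z$ gives $\rho(x)=0$. Thus $Ux=x$ almost surely and $Sx=Gx=x$, so $x\in\Gamma$. □

**Theorem 3.2** *Consider (1.2) with random steps.*

(i) *If $\Sigma$ is positive definite, then $\mathbb E\|x_n-z\|^2\to0$ for each fixed $x_0\in H_1$.*

(ii) *If in addition we are in the anchored case, then $x_n\to z$ strongly with probability one.*

(iii) *If $\Sigma$ has a negative eigenvalue, there is a problem in $\mathbb R^2$ for which, with probability one, $\|x_n\|\to\infty$ for every $x_0\ne0$.*

Since $\|u_n-z\|\le(1+t_n)\|x_n-z\|$, our convergence statements also hold for $u_n$.

*Proof* (i) Let $y_0=f(0)$ and $y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)Gy_n$. By Lemmas 3.1 and 2.2, $y_n\to z$. Put $k_n=1-(1-\alpha^2)\alpha_n$, and let $\mathbb E_n$ denote expectation conditional on the steps before time $n$. Convexity of the squared norm and (3.2) give

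$$\mathbb E_n\|x_{n+1}-y_{n+1}\|^2\le k_n\|x_n-y_n\|^2+(1-\alpha_n)C\rho(y_n)^2. \tag{3.4}$$

Next apply $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ with $v+w=y_{n+1}-z$ and $w=\alpha_n(f(z)-z)$. By (3.1),

$$\|y_{n+1}-z\|^2\le k_n\|y_n-z\|^2-(1-\alpha_n)c\rho(y_n)^2+2\alpha_n\langle f(z)-z,y_{n+1}-z\rangle .$$

Thus $b_n=\mathbb E\|x_n-y_n\|^2+(C/c)\|y_n-z\|^2$ satisfies $b_{n+1}\le k_nb_n+o(\alpha_n)$. By Lemma 2.2, $b_n\to0$.

(ii) Put $v_n=y_n-y_0$ and $e_n=Gy_n-y_n$. In the anchored case $v_n=\frac n{n+1}(v_{n-1}+e_{n-1})$, so $y_n-y_{n-1}=e_{n-1}-v_n/n$. Following [13], we expand

$$\begin{aligned}\|Gy_n-Gy_{n-1}\|^2-\|y_n-y_{n-1}\|^2&=\|e_n\|^2-\|e_{n-1}\|^2-\frac2n\langle v_n,e_n-e_{n-1}\rangle\\&=\frac{V_n-V_{n-1}}{n(n+1)},\end{aligned}$$

where $V_n=n(n+1)\|e_n\|^2-2(n+1)\langle e_n,v_n\rangle$. We have $V_0=0$. From $\|Gy_n-z\|\le\|y_n-z\|$ we get $-2\langle e_n,y_n-z\rangle\ge\|e_n\|^2$, and hence

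$$V_n\ge(n+1)^2\|e_n\|^2-2(n+1)\langle e_n,z-y_0\rangle\ge-\|z-y_0\|^2.$$

Together with (3.1), this yields

$$c\sum_{n\ge1}n(n+1)\bigl(\rho(y_n)-\rho(y_{n-1})\bigr)^2\le\|z-y_0\|^2.$$

Since $c\rho(y_n)^2\le\|y_n-z\|^2\to0$, Lemma 2.4 gives $\sum\rho(y_n)^2<\infty$. By (3.4), the sequence $\|x_n-y_n\|^2+C\sum_{k\ge n}\rho(y_k)^2$ is a nonnegative supermartingale. Its expectation tends to zero, so it tends to zero almost surely.

(iii) Choose $(\xi,\eta)\in\mathbb R^2$ at which the quadratic form of $\Sigma$ is negative, and put
$$a=\frac{i\varepsilon\xi}{1+i\varepsilon\xi},\qquad b=\frac{i\varepsilon\eta}{1+i\varepsilon\eta}.$$
Since $\operatorname{Re}a=|a|^2$ and $\operatorname{Re}b=|b|^2$, multiplication by $a$ or $b$ is firmly nonexpansive on $\mathbb C$. Take $Ax=ax$, $\beta=1$, $Tx=(1-2b)x$, $L=S=I$, $B=0$ and $f=0$. Then $x_{n+1}=(1-\alpha_n)(1-s_na-r_nb)x_n$, and

$$\mathbb E\log|1-sa-rb|^2=\varepsilon^2\,\mathbb E\bigl[(s\xi+r\eta)^2-2s\xi^2-2r\eta^2\bigr]+O(\varepsilon^3).$$

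This is positive for small $\varepsilon>0$. The strong law of large numbers and $\alpha_n\to0$ finish the proof. □

The null set in Theorem 3.2(ii) depends on $x_0$. To treat all starting points together, we use the following condition, where $p\ge2$:

$$\mathbb E\Bigl[\frac st\bigl(|1-t|^p-1\bigr)\Bigr]<0\quad\text{and}\quad\mathbb E\Bigl[\frac rt\bigl(|1-t|^p-1\bigr)\Bigr]<0. \tag{3.5}$$

When $s/r$ is constant, it reads $\mathbb E|1-t|^p<1$.

**Theorem 3.3** *Let $H_1=\mathbb R^d$, and let the random steps satisfy (3.5) for some $p\ge2$.*

(i) *If $d<p$, then $\sup_{x\in D}\|x_n(x)-z\|\to0$ in probability for every bounded set $D$. In the anchored case this convergence holds almost surely.*

(ii) *If $d\ge p$, then in the anchored case, with probability one, the set $\{x:x_n(x)\not\to z\}$ has Hausdorff dimension at most $d-p$.*

*Proof* Jensen's inequality, with weights proportional to $s/t$ and to $r/t$, shows that (3.5) also holds with exponent 2. This says that $\Sigma_{11}>|\Sigma_{12}|$ and $\Sigma_{22}>|\Sigma_{12}|$. Hence $\Sigma$ is positive definite and Theorem 3.2 applies.

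Let $\|v\|=1$ and let $a,b$ satisfy (3.3). Then $\|a\|\le1$ and
$$\|v-ta\|^2\le(1-\|a\|^2)+\|a\|^2(1-t)^2,$$
and likewise for $b$. Since $v-sa-rb=\frac st(v-ta)+\frac rt(v-tb)$, two applications of convexity give

$$\|v-sa-rb\|^p\le1+\Bigl(\frac st\|a\|^2+\frac rt\|b\|^2\Bigr)\bigl(|1-t|^p-1\bigr).$$

By homogeneity and (3.5), $\mathbb E\|Ux-Uy\|^p\le\|x-y\|^p$.

Put $\pi_n=\prod_{k<n}(1-(1-\alpha)\alpha_k)$, so that $\pi_n\to0$. By Minkowski's inequality, $\pi_n^{-p}\|x_n(x)-x_n(y)\|^p$ is a nonnegative supermartingale. Integrating its maximal inequality gives, for $1<p'<p$,

$$\mathbb E\sup_n\pi_n^{-p'}\|x_n(x)-x_n(y)\|^{p'}\le\frac p{p-p'}\|x-y\|^{p'}.$$

With $e_1,\dots,e_d$ the standard basis, define

$$h(y)=\max_i\ \liminf_{k\to\infty}\ \sup_n\frac{k\,\|x_n(y+e_i/k)-x_n(y)\|}{\pi_n}.$$

Fatou's lemma gives $\mathbb E\,h(y)^{p'}\le dp/(p-p')$. By Fubini's theorem, almost surely $h\in L^{p'}_{\rm loc}$ for all $p'<p$. Each mapping $x_n(\cdot)$ is Lipschitz, and $\|\partial_ix_n\|\le\pi_nh$ wherever the derivative exists. Lemma 2.5 therefore gives, for every open ball $D$,

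$$\|x_n(x)-x_n(x')\|\le C_d\,\pi_n\bigl(I_Dh(x)+I_Dh(x')\bigr)\qquad(x,x'\in D). \tag{3.6}$$

If $d<p$, then $I_Dh$ is bounded on $D$, so the diameter of $x_n(D)$ tends to zero almost surely. Applying Theorem 3.2 at one point of $D$ proves (i).

If $d\ge p$, the potentials $I_Dh$ are finite outside a set $\mathcal N$ of Hausdorff dimension at most $d-p$. By Theorem 3.2(ii) and Fubini's theorem, almost surely $x_n(x')\to z$ for almost every $x'$, and hence for some $x'\notin\mathcal N$. Then (3.6) gives $x_n(x)\to z$ for every $x\notin\mathcal N$. □

We now come to the main result.

**Theorem 3.4** *For each $\tau>2$ there are $c_\tau,C_\tau>0$ with the following property. For every $q\in(0,1]$ there exist a dimension $d_0\le C_\tau\log(2/q)$, a closed convex cone $K\subset\mathbb R^{d_0}$ and a nonexpansive mapping $S$ on $\mathbb R^{d_0}$ with $S0=0$, such that every sequence of positive steps $\{t_n\}$ has a starting point $x_0$, $\|x_0\|\le2$, for which (2.1) with $Q=P_K$ satisfies*

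$$\|x_n\|\ge\exp\Bigl(c_\tau\Bigl(N_n-\frac{qn}2\Bigr)\Bigr)\prod_{k<n}(1-\alpha_k),\qquad N_n=\#\{k<n:t_k\ge\tau\}. \tag{3.7}$$

*In particular, $\{x_n\}$ is unbounded if $\limsup N_n/n\ge q$, and it grows exponentially if $\liminf N_n/n\ge q$.*

The starting point will store the times of the long steps. The orbit waits in the polar cone of $K$, where $P_K$ vanishes, and leaves it only when a long step is due. Each such step magnifies the stored data, and this compensates for the contraction that $S$ must apply in order to read the next block of times.

*Proof* **Step 1. Constants.** Choose $\varepsilon\in(0,\frac1{10}]$ such that
$$\chi:=(1-\varepsilon)\bigl((1-\varepsilon)\tau-1\bigr)>1.$$
Put $\Lambda=10/\varepsilon$, and choose an integer $\nu$ with $\chi^\nu\ge(\chi\Lambda)^2$. Set

$$W=4\Lambda(3\nu+1),\qquad w_*=\frac{\sqrt\varepsilon}{4\Lambda^2},\qquad \kappa=\frac\varepsilon{2W},\qquad \delta=\frac{\varepsilon w_*}{12W}.$$

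These numbers depend only on $\tau$, and they satisfy

$$\delta\le\varepsilon^2,\qquad 2\delta\le\kappa w_*,\qquad 4\delta\le\frac{\varepsilon w_*}{2W+1}. \tag{3.8}$$

Finally, put $m=\lceil2\nu/q\rceil$ and $\theta=(2\Lambda)^{-1/m}$.

**Step 2. Coding.** Let $\mathcal A$ be the set of binary words of length at most $m$ with at most $\nu$ ones, including the empty word. Then $|\mathcal A|\le(m+1)^{\nu+1}$. Regard $Y=\mathbb C^{d_1}$ as a real Hilbert space. We need an orthogonal operator $R$ on $Y$ and unit vectors $v_a$, $a\in\mathcal A$, such that

$$|\langle R^jv_a,v_b\rangle|\le\delta\quad\text{for }|j|\le2m+1,\text{ unless }j=0\text{ and }a=b. \tag{3.9}$$

Let $R$ be diagonal, and choose its diagonal entries and the coordinates of the vectors $\sqrt{d_1}\,v_a$ independently and uniformly on the unit circle. Each inner product in (3.9) is then an average of $d_1$ independent centered variables in $[-1,1]$. By Hoeffding's inequality [20], (3.9) fails with probability at most $2(4m+3)|\mathcal A|^2e^{-d_1\delta^2/2}$. We can therefore achieve (3.9) with
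$$d_0:=4d_1+1\le C_\tau\log(2/q).$$
We work in $Y\times Y\times\mathbb R$, and let $R$ act on both factors of $Y\times Y$.

A *program* is a sequence $\mathbf a=(a_0,a_1,\dots)$ in $\mathcal A$. Its type is *waiting* if $a_0$ begins with 0, *active* if $a_0$ begins with 1, and *empty* if $a_0$ is empty. In the first two cases its successor $\mathbf a^+$ is obtained by deleting the first letter of $a_0$. In the third case $\mathbf a^+=(a_1,a_2,\dots)$.

Write $a_0=0^kb$, where $b$ is empty or begins with 1. Put $j(\mathbf a)=k$ if $b$ is nonempty, and $j(\mathbf a)=k+m+1$ otherwise. Define

$$M(\mathbf a)=\sum_{l\ge1}\varepsilon^lv_{a_l},\qquad X(\mathbf a)=R^{-j(\mathbf a)}\bigl(v_b,M(\mathbf a)\bigr).$$

Then $\|M(\mathbf a)\|\le\varepsilon/(1-\varepsilon)\le\frac19$ and $1\le\|X(\mathbf a)\|^2\le1+2\varepsilon^2$. For waiting programs, $X(\mathbf a^+)=RX(\mathbf a)$. Programs of different types have different values of $j$. Expanding the inner products and using (3.9), we obtain

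$$\begin{aligned}\langle X(\mathbf a),X(\mathbf a')\rangle&\ge-2\delta&&\text{for all programs},\\ |\langle X(\mathbf a),X(\mathbf a')\rangle|&\le2\delta&&\text{for programs of different types}.\end{aligned} \tag{3.10}$$

**Step 3. The mapping that reads the code.** For $\ell\ge0$, set

$$\begin{aligned}\psi\bigl(-\ell X(\mathbf a)\bigr)&=(1-\varepsilon)\ell X(\mathbf a^+)&&(\mathbf a\text{ active}),\\ \psi\bigl(\ell X(\mathbf a)\bigr)&=\Lambda^{-1}\ell X(\mathbf a^+)&&(\mathbf a\text{ empty}).\end{aligned}$$

Let $e,e'$ be two such arguments, with parameters $(\ell,\mathbf a)$ and $(\ell',\mathbf a')$. The first component of $e$ has norm $\ell$, so $|\ell-\ell'|\le\|e-e'\|$. We claim that

$$\|\psi(e)-\psi(e')\|^2\le(1-\varepsilon)\|e-e'\|^2, \tag{3.11}$$

which also shows that $\psi$ is well defined. Write $M=M(\mathbf a)$ and $M'=M(\mathbf a')$.

Suppose first that $a_0\ne a_0'$. The first components give $\|e-e'\|^2\ge(1-\delta)(\ell^2+\ell'^2)$. By (3.10),
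$$\|\psi(e)-\psi(e')\|^2\le(1-\varepsilon)^2(1+2\varepsilon^2+2\delta)(\ell^2+\ell'^2).$$
Since $\delta\le\varepsilon^2$ and $(1-\varepsilon)(1+4\varepsilon^2)\le1-\varepsilon^2$, we obtain (3.11).

If $a_0=a_0'$, then $\|e-e'\|^2=(\ell-\ell')^2+\|\ell M-\ell'M'\|^2$. For active programs this also equals $\|\ell X(\mathbf a^+)-\ell'X(\mathbf a'^+)\|^2$, and (3.11) follows.

It remains to consider two empty programs. Here $M=\varepsilon(v_{a_1}+M(\mathbf a^+))$, and

$$\|X(\mathbf a^+)-X(\mathbf a'^+)\|\le2\varepsilon^{-1}\|M-M'\|.$$

Indeed, if $a_1=a_1'$, the left-hand side equals $\varepsilon^{-1}\|M-M'\|$. Otherwise it is at most 2 by (3.10), while $\|M-M'\|\ge\varepsilon(\sqrt{2-2\delta}-\frac29)\ge\varepsilon$. Also,
$$\ell'\|M-M'\|\le\|\ell M-\ell'M'\|+|\ell-\ell'|\,\|M\|\le2\|e-e'\|.$$
Hence $\|\psi(e)-\psi(e')\|\le\Lambda^{-1}(2+4/\varepsilon)\|e-e'\|\le\frac12\|e-e'\|$. This proves (3.11).

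**Step 4. The mapping $S$.** Let $\mathcal D_0$ consist of the points $(\ell X(\mathbf a),w)$ with $\mathbf a$ waiting, $\ell\ge0$ and $w\ge w_*\ell$. Let $\mathcal D_1$ consist of the points $(e,w)$, where $e$ is an argument of $\psi$ with parameter $\ell$ and $0\le w\le W\ell$. Define

$$S_0(y,w)=(Ry,w)\ \text{ on }\mathcal D_0,\qquad S_0(e,w)=\bigl(\psi(e),\sqrt{w^2+\varepsilon\ell^2}\bigr)\ \text{ on }\mathcal D_1 .$$

This mapping is isometric on $\mathcal D_0$. It is nonexpansive on $\mathcal D_1$, by (3.11) and

$$\bigl(\sqrt{w^2+\varepsilon\ell^2}-\sqrt{w'^2+\varepsilon\ell'^2}\bigr)^2\le(w-w')^2+\varepsilon(\ell-\ell')^2 .$$

Both formulas fix 0, so neither increases norms. For $u=(e,w)\in\mathcal D_1$ and $u'=(\ell'X(\mathbf a'),w')\in\mathcal D_0$, relations (3.10) and (3.8) give

$$\begin{aligned}\langle S_0u,S_0u'\rangle-\langle u,u'\rangle&\ge-4\delta\ell\ell'+w'\bigl(\sqrt{w^2+\varepsilon\ell^2}-w\bigr)\\&\ge\ell\ell'\Bigl(\frac{\varepsilon w_*}{2W+1}-4\delta\Bigr)\ge0 .\end{aligned}$$

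Thus $S_0$ is well defined and nonexpansive on $\mathcal D_0\cup\mathcal D_1$. Extend it by Lemma 2.3, and let $S$ be this extension followed by multiplication of the last coordinate by $\theta$.

**Step 5. The cone $K$.** Put $\hat X=X/\|X\|$. Let $K$ be the closed convex cone generated by the vectors $(\hat X(\mathbf a),-\kappa)$ with $\mathbf a$ active. Consider a point

$$x=(\ell X(\mathbf a),w),\qquad \ell>0,\qquad w_*\le\varphi:=w/\ell\le W-1. \tag{3.12}$$

If $\mathbf a$ is waiting or empty, the inner product of $x$ with each generator is at most $(2\delta-\kappa w_*)\ell\le0$. Hence $P_Kx=0$.

If $\mathbf a$ is active, write $X=X(\mathbf a)$ and put

$$g=h(\hat X,-\kappa),\qquad h=\frac{\ell\|X\|-\kappa w}{1+\kappa^2}\ge(1-\varepsilon)\ell\|X\|.$$

Then $g\in K$, and $x-g$ is a positive multiple of $(\kappa\hat X,1)$. This vector is orthogonal to $g$ and has nonpositive inner product with every generator, so $P_Kx=g$. For $t\ge\tau$ we obtain $x-tP_Kx=(-\bar\ell X,\bar w)$, where

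$$\bar\ell=\frac{th}{\|X\|}-\ell\ge\frac{\chi\ell}{1-\varepsilon},\qquad \bar w=w+\kappa\|X\|(\bar\ell+\ell)\le w+\bar\ell .$$

In particular $\bar w/\bar\ell\le\varphi+1\le W$, so this point belongs to $\mathcal D_1$.

Suppose now that (3.12) holds, and that $t\ge\tau$ if $\mathbf a$ is active. Then $S(x-tP_Kx)=(\ell^+X(\mathbf a^+),w^+)$, and $\varphi^+=w^+/\ell^+$ obeys the following rules.

| Type of $\mathbf a$ | Amplitude | Ratio |
|---|---|---|
| waiting | $\ell^+=\ell$ | $\varphi^+=\theta\varphi$ |
| active | $\ell^+\ge\chi\ell$ | $\theta\sqrt\varepsilon\le\varphi^+\le\theta\varphi/\chi+3$ |
| empty | $\ell^+=\ell/\Lambda$ | $\theta\sqrt\varepsilon\le\varphi^+\le\Lambda(\varphi+1)$ |

The factor $1-\alpha_n$ in (2.1) multiplies the amplitude and leaves the ratio unchanged.

**Step 6. The orbit.** Form the binary sequence whose $n$th letter is 1 exactly when $t_n\ge\tau$. Read letters until $\nu$ ones or $m$ letters have been read, and call this word $a_0$. Skip one letter, read $a_1$ in the same way, and continue. Put $\mathbf a=(a_0,a_1,\dots)$ and $x_0=(X(\mathbf a),1)$. The $n$th successor of $\mathbf a$ is empty exactly at the skipped positions. At every other position it is active exactly when $t_n\ge\tau$.

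We verify (3.12) along the orbit by induction. There are at most $m$ consecutive waiting steps, so $\varphi\ge\theta^{m+1}\sqrt\varepsilon\ge w_*$. Suppose that $\varphi\le W/2$ at the beginning of a word, as holds initially. During that word, $\varphi\le W/2+3\nu\le W-1$. The word has $m$ letters or $\nu$ ones, and both $\theta^m$ and $\chi^{-\nu}$ are at most $1/(2\Lambda)$. Hence $\varphi\le W/(4\Lambda)+3\nu$ at its end. After the empty step,
$$\varphi\le W/4+\Lambda(3\nu+1)=W/2,$$
which completes the induction.

Let $E_n$ be the number of empty steps before time $n$. Each follows a complete word, so $E_n\le N_n/\nu+n/m$, and thus $\nu E_n\le N_n+qn/2$. There are at least $N_n-E_n$ active steps. Apart from the factors $1-\alpha_k$, the amplitude at time $n$ is therefore at least

$$\chi^{N_n}(\chi\Lambda)^{-E_n}\ge\chi^{N_n-\nu E_n/2}\ge\chi^{(N_n-qn/2)/2}.$$

This is (3.7) with $c_\tau=\frac12\log\chi$. The last assertions follow because $\frac1n\sum_{k<n}\log(1-\alpha_k)\to0$. □

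The example extends to any larger Hilbert space $\mathbb R^{d_0}\times H'$, with the cone $K\times\{0\}$ and the mapping $(x,x')\mapsto(Sx,0)$. Every point of $\{x_0\}\times H'$ then satisfies (3.7).

Define the *critical dimension* $d(\mu)$ as the least finite dimension of $H_1$ in which, for some problem, some $f$ and $\{\alpha_n\}$, and some bounded set $D$, the quantity $\sup_{x\in D}\|x_n(x)-z\|$ fails to tend to zero in probability. Put $d(\mu)=\infty$ if there is no such dimension.

**Corollary 3.5** (i) *If $\Sigma$ is positive definite, then $d(\mu)=\infty$ if and only if $t\le2$ almost surely.*

(ii) *Let $s/r$ be constant. Let $t=\tau>2$ with probability $q$ and $t=1$ otherwise, where $0<q<(\tau-1)^{-2}$. Then*

$$\frac{\log(1/q)}{\log(\tau-1)}\le d(\mu)\le C_\tau\log(2/q).$$

*Proof* If $\mathbb P(t\ge\tau)=q>0$ for some $\tau>2$, then $N_n/n\to q$ almost surely. In the example of Theorem 3.4 we therefore have $\sup_{\|x\|\le2}\|x_n(x)\|\to\infty$ almost surely. This gives necessity in (i) and the upper bound in (ii).

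If $\Sigma$ is positive definite, the sum of its entries, $\mathbb E\,t(2-t)$, is positive. If also $t\le2$ almost surely, then (3.5) holds for every $p\ge2$, and Theorem 3.3 gives $d(\mu)=\infty$. In (ii), condition (3.5) reads $q(\tau-1)^p<1$, so Theorem 3.3 gives the lower bound. □

For the laws in (ii) and fixed $\tau$, the product example also shows that the codimension in Theorem 3.3(ii) has the correct order $\log(1/q)$. For prescribed steps, Theorem 3.4 and the product example give the following limit on any extension of [3, Theorem 3.2].

**Corollary 3.6** *Fix $\{\alpha_n\}$ and a deterministic sequence of normalized steps. Suppose that (1.2) has bounded iterates for every problem with $H_1=\mathbb R^d$, every contraction $f$ and every starting point. Then, for each $\tau>2$, the set $\{n:t_n\ge\tau\}$ has upper density at most $2e^{-d/C_\tau}$. If the hypothesis holds for an infinite-dimensional $H_1$, this set has density zero.*

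Our last example shows that low frequency alone does not make long steps safe. Its hypothesis holds, for instance, when each period contains one long step and all other steps equal 1.

**Proposition 3.7** *Let $\{t_n\}$ be positive and $m$-periodic, where $m\ge2$. Suppose that $t_{k_0}>2$ for some $k_0$, and that $\sum_{k<m}t_k\zeta^{-k}\ne0$ for some primitive $m$th root of unity $\zeta$. Then there are $Q$ and $S$ on $\mathbb R^4$ as in (2.1), a point $x_0$ and a number $\bar\alpha>0$ such that (2.1) does not converge whenever $\sup_n\alpha_n\le\bar\alpha$.*

*Proof* Indices are taken modulo $m$. For small $\varepsilon>0$, consider in $\mathbb C$ the recursion

$$y_{k+1}=(1-\varepsilon)\zeta\bigl(y_k-\varepsilon t_k(y_k-1)\bigr).$$

Over one period it acts as
$$y\mapsto\Bigl(1-\varepsilon\sum_k(1+t_k)+O(\varepsilon^2)\Bigr)y+\varepsilon\sum_kt_k\zeta^{-k}+O(\varepsilon^2).$$
It therefore has a periodic solution with $y_k\to\eta\zeta^k$ as $\varepsilon\to0$, where $\eta=\sum t_k\zeta^{-k}/\sum(1+t_k)\ne0$. Hence $|y_j-y_k|\ge\Delta$ for $j\ne k$ and small $\varepsilon$, with $\Delta>0$ independent of $\varepsilon$.

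In $\mathbb C\times\mathbb R$, put $p_k=(y_k,0)$ and $g_k=(\varepsilon(y_k-1),\delta_k)$, where $\delta_{k_0}=\Delta\sqrt{\varepsilon/2}$ and $\delta_k=0$ otherwise. Let $v_k=p_k-t_kg_k$. For small $\varepsilon$ and $j\ne k$,

$$\langle g_j-g_k,p_j-p_k\rangle>\|g_j-g_k\|^2,\qquad \|p_{j+1}-p_{k+1}\|<\|v_j-v_k\|. \tag{3.13}$$

The first inequality follows from $\varepsilon(1-\varepsilon)\Delta^2>\delta_{k_0}^2$, and the second from the recursion. Moreover,

$$\sum_kt_k(t_k-2)\|g_k\|^2=\tfrac12t_{k_0}(t_{k_0}-2)\Delta^2\varepsilon+O(\varepsilon^2)>0 .$$

Fix such an $\varepsilon$. For small $\sigma>0$ we can choose real numbers $e_k$ so that the $m$ numbers
$$b_k=e_k-e_{k+1}+t_k(t_k-2)\|g_k\|^2-2\sigma t_k$$
are equal and positive.

We add a fourth coordinate in order to make the origin a solution. For large $Z$, put

$$\tilde p_k=\Bigl(p_k,\ Z+\frac{e_k-\|p_k\|^2}{2Z}\Bigr),\qquad \tilde g_k=\Bigl(g_k,\ \frac{\sigma+\|g_k\|^2-\langle g_k,p_k\rangle}Z\Bigr),$$

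and $\tilde v_k=\tilde p_k-t_k\tilde g_k$. As $Z\to\infty$, the inequalities (3.13) persist for the new vectors, and

$$\langle\tilde g_k,\tilde p_k\rangle-\|\tilde g_k\|^2\to\sigma>0,\qquad \|\tilde v_k\|^2-\|\tilde p_{k+1}\|^2\to b_k>0 .$$

Fix a large $Z$. By Lemma 2.3 there is a firmly nonexpansive $Q$ with $Q0=0$ and $Q\tilde p_k=\tilde g_k$. Since the inequalities are strict, there is also a nonexpansive $S$ with $S0=0$ that equals $\tilde p_{k+1}$ on a small ball around each $\tilde v_k$. Take $x_0=\tilde p_0$. If $\bar\alpha$ is small, induction gives $x_{n+1}=(1-\alpha_n)\tilde p_{n+1}$. This sequence has $m$ distinct cluster points. □

**Remark 3.8** Three questions remain open here. We have not decided the case in which $\Sigma$ is singular and positive semidefinite. The two constants in Corollary 3.5(ii) do not match. Finally, the null set in Theorem 3.3 may depend on the problem, so we do not claim that one sequence containing long steps works for all problems of a given dimension.

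## 4 Applications

We specialize the results to the problems treated in [3, Section 4].

### 4.1 Variational inequalities and convex minimization

Let $C\subset H_1$ be nonempty, closed and convex, let $B$ be its normal cone operator, and let $T=I$. Then $\Gamma$ consists of the fixed points of $S$ that solve the variational inequality for $A$ on $C$. Algorithm (1.2) becomes the scheme studied in [6]:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n). \tag{4.1}$$

**Theorem 4.1** *Let the steps $\lambda_n$ be positive, bounded and i.i.d.*

(i) *If $H_1=\mathbb R^d$ with $d\ge2$, $\Gamma\ne\emptyset$ and $\mathbb E|1-\lambda_0/\beta|^d<1$, then the conclusions of Theorem 3.3(i) hold for (4.1).*

(ii) *Suppose that $\mathbb P(\lambda_0\ge\tau\beta)=q>0$ for some $\tau>2$. In dimension at most $C_\tau\log(2/q)$ there is a consistent problem, with $A$ the $\beta^{-1}$-Lipschitz gradient of a convex function, for which almost surely some orbit of (4.1) grows exponentially.*

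*Proof* (i) Since $\gamma_n$ does not occur in (4.1), we may take $r_n=\vartheta s_n$. By continuity, (3.5) holds for some $p>d$ and some small $\vartheta>0$.

(ii) Use Theorem 3.4 with $t_n=\lambda_n/\beta$, $C=\mathbb R^{d_0}$, $f=0$ and $A=\beta^{-1}P_K$. This is the gradient of the convex function $\|P_Kx\|^2/(2\beta)$. □

### 4.2 Split common fixed points

Let $V$ be nonexpansive on $H_1$, and take $A=I-V$, $\beta=\frac12$ and $B=0$. Problem (1.1) then asks for $x\in F(V)\cap F(S)$ with $Lx\in F(T)$, and the normalized step is $t_n=2(\lambda_n+\|L\|^2\gamma_n)$. Theorems 3.2 and 3.3 apply directly. The choice $L=I$, $V=T=I-2Q$ and $f=0$ gives (2.1), so Corollaries 3.5 and 3.6 and Proposition 3.7 also hold within this smaller class of problems.
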